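# Sharp thresholds for the infinite-horizon relaxation of delay differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Lipschitz differential inclusion without delay, every convexified trajectory can be approximated uniformly on $[0,\infty)$ by ordinary trajectories, provided the initial condition may move. We show that this property holds for all $L$-Lipschitz inclusions $\dot x\in F(t,x_t)$ with memory length $\tau$ if and only if $L\tau\le 1/e$. For a linear system with finitely many delays and an $L$-Lipschitz set-valued feedback, it holds whenever $L$ is below a radius $L^*$ computed from the transfer function. If the loop has a dead time, this radius is exact for five coupled copies of the system: for every $L>L^*$, some time-dependent feedback has zero as a relaxed trajectory and no bounded ordinary trajectory. For autonomous inclusions below these thresholds, the viability kernel is dense in the relaxed kernel at all but countably many levels of a compact constraint, without any inward pointing condition. At these levels a finite scheme approximates its closure within a compact set of Lipschitz histories. For every $L\tau>1/e$, in contrast, kernels of smooth systems can encode any analytic (Suslin) set. When $L$ and $\tau$ are rational, one such kernel cannot be approximated by any algorithm.

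**Index Terms**

Delay differential inclusions, relaxation, infinite horizon, viability kernel, frequency condition.

## I. INTRODUCTION

A control system whose velocity depends on its past leads to the inclusion
$$\dot x(t)\in F(t,x_t)\qquad\text{a.e. } t\ge 0, \tag{1}$$
where $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau,0]$. Suppose that the state must satisfy
$$x(t)\in K\qquad \forall\, t\ge 0. \tag{2}$$
For convex-valued $F$, viability theory [2], [13] gives tangential conditions under which this is possible. When they fail, one looks for the *viability kernel*, the set of initial data from which (2) can be maintained. The classical kernel algorithms [11], [20] concern convex dynamics, that is, the relaxed inclusion
$$\dot x(t)\in \operatorname{co}F(t,x_t). \tag{3}$$
For a nonconvex model, one must know whether their output says anything about (1).

Frankowska and Haidar [10] raised this issue for delay systems. They singled out two tasks: adapting the algorithms, and proving relaxation theorems under state constraints. They obtained such a theorem on a bounded interval, under an inward pointing condition. That condition makes every admissible initial history viable on the interval considered. Kernels, however, involve an infinite horizon and matter precisely when some histories are not viable.

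Without delay, the appropriate tool is the theorem of Ingalls, Sontag and Wang [15], [16]. It states that, for a locally Lipschitz inclusion, every relaxed trajectory on $[0,\infty)$ is a uniform limit of ordinary ones, whose initial points may have to differ from its own. The proof solves the inclusion backward in time, which cannot be done for (1). We know of no version of this theorem for delay inclusions.

The difficulty is not merely technical. Consider the planar system
$$\dot y(t)=L\sqrt{y(t-\tau)^2+\xi(t-\tau)^2},\qquad \dot\xi(t)\in\{-1,1\}. \tag{4}$$
Zero is a relaxed trajectory. The chattering of $\xi$ pushes $y$ upward, so a bounded ordinary trajectory would have to approach $y=0$ from below. If $L\tau>1/e$, the delay forces an overshoot, whatever the initial history.

We locate the boundary between these two behaviors, for globally Lipschitz data.

- For a linear delay system with Lipschitz set-valued feedback, a frequency inequality on some line $\operatorname{Re}s=-\nu\le0$ implies infinite-horizon relaxation (Theorem 1). Suppose that the loop has a dead time and the inequality is strictly violated on every such line. Then relaxation fails for some time-dependent feedback coupling five copies of the system (Theorem 2).
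- For general inclusions (1), the threshold is $L\tau=1/e$, and relaxation holds at the threshold itself (Theorem 3).
- For autonomous inclusions below the thresholds, both tasks of [10] can be carried out at all but countably many levels of a compact constraint (Theorem 4). For $L\tau>1/e$ this is impossible in general, even with smooth data (Theorem 5 and Corollary 1).

Several ingredients have precedents.

- The frequency inequality is that of Smith [21]. It is used to construct inertial manifolds [1], and it generalizes small-delay conditions of Ryabov and Driver; see [6], [7].
- The radius $L^*$ is a shifted analogue of the complex stability radius [14].
- The sufficiency proofs combine Filippov's iteration [9] with weighted estimates of the kind used for shadowing in delay equations [4], [5].
- Errors of a fixed sign appear in the delay-free examples of [15], [16]. The constant $1/e$ is the classical oscillation threshold [12], and solutions that vanish in finite time go back to [22].
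- Passing a solution from one mode to another is an idea also found in the counterexamples of [8] to finite-dimensional reduction.

The contribution of this paper is to show that these conditions decide whether convexity can be dispensed with, and to draw the consequences for viability.

Section II fixes the setting, Section III states the results, and Section IV contains the proofs.

## II. PRELIMINARIES

### A. Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm of real or complex vectors and for the associated operator norm. The closed unit ball is $B$, closure is denoted by $\operatorname{cl}$, and $a\vee b=\max\{a,b\}$. We fix $\tau>0$ and equip $\mathcal C=\mathcal C([-\tau,0],\mathbb R^n)$ with the uniform norm $\|\cdot\|_C$.

*Definition 1:* An *$F$-trajectory* is a continuous function $x:[-\tau,\infty)\to\mathbb R^n$ which is locally absolutely continuous on $[0,\infty)$ and satisfies (1). It is *relaxed* if (3) is required in place of (1). For autonomous $F$, the kernel $\operatorname{Viab}_F(K)$ is the set of initial histories $x_0\in\mathcal C$ of $F$-trajectories satisfying (2).

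*Definition 2:* The map $F$ has the *infinite-horizon relaxation property* (R) if, for every relaxed trajectory $z$ and every $\varepsilon>0$, there is an $F$-trajectory $x$ with $\|x(t)-z(t)\|\le\varepsilon$ for all $t\ge-\tau$.

### B. Assumptions

Let $X$ be $\mathcal C$ or a Euclidean space. A map $G:[0,\infty)\times X\rightsquigarrow\mathbb R^m$ with nonempty compact values is called *$L$-admissible* if:

(H1) $G(\cdot,y)$ is measurable for every $y\in X$;

(H2) $G(t,y)\subset G(t,y')+L\|y-y'\|B$ for all $t,y,y'$;

(H3) $t\mapsto\max\{\|v\|:v\in G(t,0)\}$ is locally integrable.

For continuous $y(\cdot)$, the map $t\rightsquigarrow G(t,y(t))$ is then measurable. Moreover, nearest points in it to a measurable function can be selected measurably [3, Chapter 8].

Besides (1), we study the feedback system
$$\dot x(t)\in\Lambda x_t+E\,G(t,\Gamma x_t),\qquad \Lambda\psi=\sum_{j=0}^{\ell}A_j\psi(-\tau_j),\quad \Gamma\psi=\sum_{j=0}^{\ell}C_j\psi(-\tau_j). \tag{5}$$
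Here $0=\tau_0<\dots<\tau_\ell=\tau$, $A_j\in\mathbb R^{n\times n}$, $C_j\in\mathbb R^{q\times n}$ and $E\in\mathbb R^{n\times m}$. The *$k$-fold system* is obtained by replacing each of these matrices by the block diagonal matrix made of $k$ copies of it. Its feedback may couple the copies. Set
$$\Delta(s)=sI-\sum_jA_je^{-s\tau_j},\qquad C(s)=\sum_jC_je^{-s\tau_j},$$
$$\delta(s)=\det\Delta(s),\qquad N(s)=C(s)\operatorname{adj}\Delta(s)\,E,\qquad W(s)=N(s)/\delta(s),$$
where adj is the adjugate. Define
$$M(\nu)=\sup\{\|W(s)\|:\operatorname{Re}s=-\nu,\ \delta(s)\neq0\},\qquad L^*=\sup_{\nu\ge0}\frac1{M(\nu)}. \tag{6}$$
We call $L^*$ the *relaxation radius*. It is the same for all the $k$-fold systems.

Both $\delta$ and $N$ are finite sums $P(s)=\sum_\theta P_\theta(s)e^{-s\theta}$, with $\theta\in[0,n\tau]$ and real polynomial coefficients $P_\theta$ of degree at most $n$. Let $\theta(P)$ be the largest $\theta$ with $P_\theta\not\equiv0$. We say that the loop has a *dead time* if

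(D) $N\not\equiv0$ and $\theta(N)>\theta(\delta)$.

## III. MAIN RESULTS

### A. The relaxation radius

*Theorem 1: Let $L<L^*$. There is $\nu>0$ with the following property. Let $k\ge1$, let $G$ be an $L$-admissible feedback for the $k$-fold system, and let $z$ be a relaxed trajectory. Then for every $\varepsilon>0$ there is an ordinary trajectory $x$ with*
$$\|x(t)-z(t)\|\le\varepsilon e^{-\nu t}\qquad\forall\,t\ge-\tau.$$
*In particular (R) holds.*

No stability of the system and no smallness of the delays is assumed. For example, taking $\Gamma=0$ shows that every linear system $\dot x\in\Lambda x_t+U$ with compact $U\ne\emptyset$ has property (R).

*Theorem 2: Assume (D) and let $L>L^*$. The 5-fold system has an $L$-admissible feedback $G$ for which zero is a relaxed trajectory and no ordinary trajectory is bounded. This feedback is single-valued except on one time interval of length $1$, where it has two values.*

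Suppose that all delays are in the feedback, that is, $A_j=0$ for $j\ge1$. Then $\theta(\delta)=0$. If (D) fails, $W$ is rational and vanishes at infinity, so $L^*=\infty$. Hence, for this class, Theorems 1 and 2 cover every $L\ne L^*$ without assuming (D).

As an example, take the form common in population models,
$$\dot x(t)\in-ax(t)+G(t,x(t-\tau)),\qquad a\ge0.$$
Here $M(\nu)=e^{\nu\tau}/|\nu-a|$, and therefore
$$L^*=\max\{a,\ \tau^{-1}e^{-1-a\tau}\}.$$
Property (R) holds in every dimension if $L<L^*$. It fails for some $G$ in dimension five if $L>L^*$.

For general systems (5) we do not decide the case $L=L^*$, nor the converse without (D). Theorem 2 also makes no claim about a single copy of the system.

### B. General delay inclusions

The next theorem allows arbitrary dependence on the history, includes the critical case, and has an autonomous counterexample.

*Theorem 3:*

*(a) Let $F:[0,\infty)\times\mathcal C\rightsquigarrow\mathbb R^n$ be $L$-admissible, with $L\tau\le1/e$. For every relaxed trajectory $z$ and every $\varepsilon>0$, there is an $F$-trajectory $x$ such that $x_0-z_0$ is constant and*
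$$\|x(t)-z(t)\|\le\varepsilon\sqrt{t+3\tau}\;e^{-t/\tau}\qquad\forall\,t\ge-\tau.$$
*In particular (R) holds.*

*(b) If $L\tau>1/e$, the $L$-admissible inclusion (4) has zero as a relaxed trajectory and has no bounded trajectory.*

### C. Viability kernels

Let $F$ be autonomous and $L$-admissible for some $L$, and let $K$ be compact. Choose $\lambda$ such that $F(\psi)\subset\lambda B$ whenever $\psi$ takes its values in $K$. Let $\mathcal K$ be the compact set of $\lambda$-Lipschitz histories with values in $K$. Every trajectory satisfying (2) has $x_t\in\mathcal K$ for $t\ge2\tau$.

We adapt Saint-Pierre's scheme [20] as follows. For $h\in\{\tau,\tau/2,\tau/3,\dots\}$, let $\mathcal K_h$ be the finite set of $(\lambda+\sqrt h)$-Lipschitz histories that are affine between consecutive multiples of $h$ and whose values at these multiples lie in $h^2\mathbb Z^n\cap(K+\sqrt hB)$. Call $\psi'\in\mathcal K_h$ a *successor* of $\psi\in\mathcal K_h$ if
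$$\psi'(\theta)=\psi(\theta+h)\ \text{ on }[-\tau,-h],\qquad \frac{\psi'(0)-\psi(0)}h\in\operatorname{co}F(\psi)+\sqrt hB.$$
Repeatedly delete the elements that have no remaining successor, and call the final set $V_h$. Convergence of sets is meant in the Hausdorff distance, and convergence to $\emptyset$ means being eventually empty.

*Theorem 4: Let $F$ be autonomous and $L$-admissible for some $L$. Assume (R), as guaranteed for instance by Theorem 1 or Theorem 3(a).*

*(a) For every compact $K$,*
$$\operatorname{Viab}_{\operatorname{co}F}(K)=\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{Viab}_F(K+\varepsilon B).$$

*(b) Let $g:\mathbb R^n\to\mathbb R$ be continuous with compact sublevel sets $K_c=\{g\le c\}$. For all but countably many $c$,*
$$\operatorname{cl}\operatorname{Viab}_F(\{g<c\})=\operatorname{cl}\operatorname{Viab}_F(K_c)=\operatorname{Viab}_{\operatorname{co}F}(K_c).$$

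*(c) For these values of $c$ and $K=K_c$, the sets $V_h$ converge to $\mathcal K\cap\operatorname{cl}\operatorname{Viab}_F(K)$ as $h\to0$.*

Above the threshold, the relaxed kernel may say nothing about the true one. Smoothness does not help, and neither does enlarging $K$. Recall that a set is *analytic* if it is a continuous image of a Borel set. Such a set need not be Borel.

*Theorem 5: Let $L\tau>1/e$ and let $S\subset(0,1)$ be analytic. There exist*

- *a $C^\infty$ function $f$ such that $F(\psi)=\{f(\psi(0),\psi(-\tau),u):u\in[-1,1]\times\{-1,1\}\}$ is an $L$-admissible inclusion on $\mathbb R^5$,*
- *an open box $\mathcal O\subset\mathbb R^5$ whose second side is $(0,1)$, and a compact box $K^0\supset\mathcal O$,*

*such that the following holds for every compact $K\supset K^0$. Each $\varphi\in\mathcal C$ with $\varphi(0)\in\mathcal O$ belongs to $\operatorname{Viab}_{\operatorname{co}F}(K)$. It belongs to $\operatorname{Viab}_F(K)$ if and only if the second coordinate of $\varphi(0)$ lies in $S$.*

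For $S=\emptyset$, a nonempty open part of the relaxed kernel contains no viable history.

*Corollary 1: Let $L$ and $\tau$ be rational with $L\tau>1/e$. One can choose $S$ and a computable $f$ in Theorem 5 so that the following holds for every compact $K\supset K^0$. No algorithm generates a sequence of finite sets of rational polygonal histories converging to $\mathcal K\cap\operatorname{cl}\operatorname{Viab}_F(K)$.*

## IV. PROOFS

### A. Proof of Theorem 1

We start with the usual chattering lemma on the half-line.

*Lemma 1: Let $\mathcal G:[0,\infty)\rightsquigarrow\mathbb R^m$ be measurable and locally integrably bounded, with nonempty compact values. Let $\bar v$ be a measurable selection of $\operatorname{co}\mathcal G$, and let $\mu$ be positive and continuous. Then $\mathcal G$ has a measurable selection $v$ such that $\|\int_0^t(v-\bar v)\|\le\mu(t)$ for all $t\ge0$.*

*Proof.* Split each $[j,j+1]$ into finitely many intervals $I$ such that $2\int_I\max_{w\in\mathcal G(t)}\|w\|\,dt\le\min_{[j,j+1]}\mu$. By Aumann's theorem [3, Section 8.6], on each $I$ there is a selection $v$ of $\mathcal G$ with $\int_Iv=\int_I\bar v$. The primitive of $v-\bar v$ vanishes at the endpoints of these intervals, and the bound follows. □

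*Proof of Theorem 1.* Since $M$ does not depend on $k$, we may take $k=1$.

*Step 1. The linear equation.* In each vertical strip, $\|\Delta(s)^{-1}\|=O(|\operatorname{Im}s|^{-1})$ as $|\operatorname{Im}s|\to\infty$. So each strip contains finitely many zeros of $\delta$, and the set $\{\nu:LM(\nu)<1\}$ is open. By assumption this set meets $[0,\infty)$. We can thus fix $\nu>0$ such that $\kappa:=LM(\nu)<1$ and $\delta$ has no zero on $\operatorname{Re}s=-\nu$.

For functions on $\mathbb R$, write $\|g\|_\nu=\|e^{\nu t}g\|_{L^2}$ and $|g|_\nu=\sup_te^{\nu t}\|g(t)\|$. If $\|g\|_\nu<\infty$, define $\mathcal Tg$ by requiring that the Fourier transform of $e^{\nu t}\mathcal Tg$ equal that of $e^{\nu t}g$ multiplied by $\Delta(-\nu+i\omega)^{-1}$. This multiplier is $O((1+|\omega|)^{-1})$, so $e^{\nu t}\mathcal Tg\in H^1(\mathbb R)$. The real function $w=\mathcal Tg$ solves $\dot w=\Lambda w_t+g$ on $\mathbb R$. By Plancherel's theorem and the Sobolev embedding,
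$$\|\mathcal Tg\|_\nu+|\mathcal Tg|_\nu\le c\|g\|_\nu,\qquad \big\|t\mapsto\Gamma(\mathcal TEv)_t\big\|_\nu\le M(\nu)\|v\|_\nu. \tag{7}$$
Here and in the next steps, $c$ denotes constants independent of $\varepsilon$.

*Step 2. Chattering.* By measurable selection, $\dot z=\Lambda z_t+E\bar v$ with $\bar v(t)\in\operatorname{co}G(t,\Gamma z_t)$. Lemma 1 gives $v^0(t)\in G(t,\Gamma z_t)$ such that $\zeta(t)=\int_0^t(v^0-\bar v)$ satisfies $\|\zeta(t)\|\le\varepsilon e^{-(\nu+1)t}$. Extend $\zeta$ by zero for $t<0$, and set
$$g(t)=\Lambda(E\zeta)_t,\qquad x^0=z+E\zeta+\mathcal Tg.$$
Then $\dot x^0=\Lambda x^0_t+Ev^0$ for a.e. $t\ge0$. The difference $x^0-z$ is defined on all of $\mathbb R$ and satisfies $\|x^0-z\|_\nu+|x^0-z|_\nu\le c\varepsilon$.

*Step 3. Iteration.* Put $x^{-1}=z$. Given $x^j$ and $v^j$, let $v^{j+1}(t)$ be a measurable nearest point to $v^j(t)$ in $G(t,\Gamma x^j_t)$. Set
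$$x^{j+1}=x^0+\mathcal TE(v^{j+1}-v^0),$$
where differences of the $v^j$ are extended by zero for $t<0$. Since $v^j(t)\in G(t,\Gamma x^{j-1}_t)$, assumption (H2) gives
$$\|v^{j+1}(t)-v^j(t)\|\le L\|\Gamma(x^j-x^{j-1})_t\|.$$
Hence $\|v^1-v^0\|_\nu\le c\varepsilon$. By (7), $\|v^{j+1}-v^j\|_\nu\le\kappa\|v^j-v^{j-1}\|_\nu$ for $j\ge1$. In particular, all the iterates are well defined.

It follows that $v^j$ converges a.e. to some $v$, with $\|v^j-v\|_\nu\to0$ and $\|v-v^0\|_\nu\le c\varepsilon$. The functions $x^j$ converge uniformly on $[-\tau,\infty)$ to $x=x^0+\mathcal TE(v-v^0)$, and $\dot x=\Lambda x_t+Ev$. By (H2) and the closedness of the values, $v(t)\in G(t,\Gamma x_t)$ a.e. Finally $|x-z|_\nu\le c\varepsilon$, and $\varepsilon$ is arbitrary. □

### B. Proof of Theorem 2

For $P=\sum_\theta P_\theta(s)e^{-s\theta}$, write
$$P(D)\eta(t)=\sum_\theta P_\theta(d/dt)\,\eta(t-\theta).$$
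Products of such symbols correspond to compositions of operators. For smooth $\eta$ with values in $\mathbb C^q$, put
$$\mathcal Q[\eta](t)=L^2\|N^\top(D)\eta(t)\|^2-\|\delta(D)\eta(t)\|^2.$$
For a pair $\eta=(\eta^0,\eta^1)$, put $\mathcal Q[\eta]=\mathcal Q[\eta^0]+\mathcal Q[\eta^1]$. The value $\mathcal Q[\eta](t)$ depends only on the restriction of $\eta$ to $[t-n\tau,t]$.

The key step is to build a test function that grows out of zero, dies in finite time, and keeps $\mathcal Q$ nonnegative throughout.

*Lemma 2: Assume (D) and $L>L^*$. There is a smooth $\eta:\mathbb R\to\mathbb C^q\times\mathbb C^q$ such that*

1. *$\eta=0$ on $[0,\infty)$, and $\eta$ and all its derivatives decay exponentially at $-\infty$;*
2. *$\mathcal Q[\eta]\ge0$ on $\mathbb R$, and $\mathcal Q[\eta]>0$ in a neighborhood of $-\infty$.*

*Proof.* Call $(s,\xi)\in\mathbb C\times\mathbb C^q$ a *mode* if $\|\xi\|=1$ and $L\|N(s)^\top\xi\|>|\delta(s)|$. This condition is open in $s$, and it is equivalent to $\mathcal Q[e^{st}\xi]>0$. Since $LM(\nu)>1$ for all $\nu\ge0$, every line $\operatorname{Re}s=\rho\le0$ carries a mode.

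*Step 1. A rapidly decaying wave can be cut off.* Let $\theta_0=\theta(\delta)$ and $\theta_1=\theta(N)$, so that $\theta_0<\theta_1$. Choose a real unit vector $\xi_*$ with $N_{\theta_1}(\cdot)^\top\xi_*\not\equiv0$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\theta_1-\theta_0,\infty)$. Set
$$\eta_*(t)=\chi(t)e^{-\nu t}\xi_*.$$

For $t\ge\theta_1$ we have $\delta(D)\eta_*(t)=0$, and so $\mathcal Q[\eta_*](t)\ge0$.

For $t\le\theta_1$, the term of $N^\top(D)\eta_*(t)$ with delay $\theta_1$ is not affected by the cutoff. It equals $e^{-\nu(t-\theta_1)}N_{\theta_1}(-\nu)^\top\xi_*$. For large $\nu$ its norm is at least $c_1e^{-\nu t}e^{\nu\theta_1}$, with $c_1>0$ independent of $\nu$ and $t$. All other terms of $N^\top(D)\eta_*$, and all terms of $\delta(D)\eta_*$, are bounded by $c_2\nu^ne^{-\nu t}e^{\nu\theta'}$ for some $\theta'<\theta_1$ and some constant $c_2$.

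We may therefore fix $\nu>0$ so large that $\mathcal Q[\eta_*]>0$ on $(-\infty,\theta_1]$. Taking $t<0$ shows that $(-\nu,\xi_*)$ is a mode.

*Step 2. A chain of modes.* By openness and compactness, there are numbers
$$\rho_0>\rho_1>\dots>\rho_J=-\nu,\qquad\rho_0>0,$$
and pairs $(\omega_j,\xi_j)$ for $0\le j<J$, such that $(\rho+i\omega_j,\xi_j)$ is a mode for every $\rho\in[\rho_{j+1},\rho_j]$. Put $(\omega_J,\xi_J)=(0,\xi_*)$.

Choose smooth real functions $\varrho,\chi_0,\dots,\chi_J$ on $\mathbb R$, constant on $(-\infty,0]$ and on $[2J,\infty)$, with the following behavior for $0\le j<J$.

- On $[2j,2j+1]$, $\chi_j=1$ and $\varrho$ decreases from $\rho_j$ to $\rho_{j+1}$.
- On $[2j+1,2j+2]$, $\varrho=\rho_{j+1}$ and $(\chi_j,\chi_{j+1})$ moves along the unit circle from $(1,0)$ to $(0,1)$.
- On each of these intervals, the functions $\chi_{j'}$ not mentioned vanish.

Wherever $\chi_j\ne0$, the pair $(\varrho+i\omega_j,\xi_j)$ is a mode. Thus the continuous function
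$$\Psi=\sum_j\chi_j^2\Big(L^2\|N(\varrho+i\omega_j)^\top\xi_j\|^2-|\delta(\varrho+i\omega_j)|^2\Big)$$
is positive. It is constant near $\pm\infty$, so $\inf\Psi>0$.

*Step 3. Slow passage along the chain.* For $\varepsilon>0$, let $\Phi(t)=\int_0^t\varrho(\varepsilon r)\,dr$ and
$$\tilde\eta^{\,l}(t)=e^{\Phi(t)}\sum_{j\equiv l\ (\mathrm{mod}\ 2)}\chi_j(\varepsilon t)\,e^{i\omega_jt}\xi_j,\qquad l=0,1.$$
Derivatives of $\varrho(\varepsilon t)$ and $\chi_j(\varepsilon t)$ of each fixed positive order are $O(\varepsilon)$. For $\theta\in[0,n\tau]$ we also have
$$\Phi(t-\theta)-\Phi(t)=-\theta\varrho(\varepsilon t)+O(\varepsilon).$$
Hence, for $P=\delta$ and $P=N^\top$, uniformly in $t\in\mathbb R$,
$$P(D)\tilde\eta^{\,l}(t)=e^{\Phi(t)}\Big(\sum_{j\equiv l}\chi_j(\varepsilon t)e^{i\omega_jt}P\big(\varrho(\varepsilon t)+i\omega_j\big)\xi_j+O(\varepsilon)\Big).$$
At each time, at most one $\chi_j$ of each parity is nonzero. There are therefore no cross terms of order one, and
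$$\mathcal Q[\tilde\eta](t)=e^{2\Phi(t)}\big(\Psi(\varepsilon t)+O(\varepsilon)\big).$$
Fix $\varepsilon$ so small that this is positive for all $t$.

*Step 4. Gluing.* For $t\ge2J/\varepsilon$, one component of $\tilde\eta$ is zero and the other is a constant multiple of $e^{-\nu t}\xi_*$. Put $t_*=2J/\varepsilon+n\tau$ and $\eta(t)=\chi(t-t_*)\tilde\eta(t)$.

For $t\le t_*$ we have $\mathcal Q[\eta](t)=\mathcal Q[\tilde\eta](t)>0$. For $t\ge t_*$, the function $\mathcal Q[\eta](t)$ is a positive multiple of $\mathcal Q[\eta_*](t-t_*)$, hence nonnegative. Moreover $\eta$ vanishes for large $t$, and near $-\infty$ it is a pure exponential with growth rate $\rho_0>0$. A translation completes the proof. □

*Proof of Theorem 2.* Take $\eta$ from Lemma 2. Separating real and imaginary parts, regard it as four $\mathbb R^q$-valued functions. Put $T=n\tau+1$ and
$$a(t)=(\delta(D)\eta)(T-t)\in\mathbb R^{4q},\qquad b(t)=(N^\top(D)\eta)(T-t)\in\mathbb R^{4m}.$$
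These functions vanish for $t\le1$ and decay exponentially at $+\infty$. The operators have real coefficients, so Lemma 2 gives
$$\|a\|\le L\|b\|\ \text{ on }\mathbb R,\qquad \|a\|<L\|b\|\ \text{ on }[t_1,\infty) \tag{8}$$
for some $t_1>0$.

Let $d=b/\|b\|$ where $b\ne0$, and $d=0$ elsewhere. Choose $v_*\in\mathbb R^m$ with $N(\cdot)v_*\not\equiv0$, and an interval $I=[t_2,t_2+1]$ with $t_2>t_1+n\tau$. For $y\in\mathbb R^{5q}$, define
$$G(t,y)=\{L\|y\|\,d(t)\}\times\{-\mathbf 1_I(t)v_*,\ \mathbf 1_I(t)v_*\}\subset\mathbb R^{4m}\times\mathbb R^m.$$
This map is $L$-admissible. Since $0\in\operatorname{co}G(t,0)$, zero is a relaxed trajectory.

Suppose that $x$ is a bounded ordinary trajectory. Write $\dot x=\Lambda x_t+Ev$ with $v(t)\in G(t,\Gamma x_t)$ measurable, so that $v$ is bounded. Extend $x$ by zero for $t<-\tau$ and $v$ by zero for $t<0$. Put $y=C(D)x$, so that $y(t)=\Gamma x_t$ for $t\ge0$.

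In each of the five copies, the distribution $\Delta(D)x-Ev$ is supported in $[-\tau,0]$. Applying $C(D)\operatorname{adj}\Delta(D)$, whose delays are at most $n\tau$, gives
$$\delta(D)y=N(D)v\qquad\text{on }(n\tau,\infty). \tag{9}$$

Write $y=(y',y'')$ and $v=(v',v'')$, separating the first four copies from the last. Test the first four copies of (9) against $\eta(T-\cdot)$. This function is supported in $[T,\infty)$ and decays exponentially with all its derivatives, so the pairing with the bounded functions $y$ and $v$ is legitimate. We obtain
$$\int_0^\infty\langle a,y'\rangle\,dt=\int_0^\infty\langle b,v'\rangle\,dt=\int_0^\infty L\|b\|\,\|y\|\,dt.$$
The left side is at most $\int_0^\infty\|a\|\,\|y\|\,dt$. By (8), it follows that $y=0$ on $[t_1,\infty)$.

Now (9) gives $N(D)v''=0$ on $(t_1+n\tau,\infty)$. The same equation holds on $(-\infty,t_2)$, because $v''$ is supported in $I$. So it holds on $\mathbb R$. But $v''=uv_*$, with $|u|=\mathbf 1_I$ a.e. Taking Laplace transforms yields
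$$\hat u(s)\,N(s)v_*=0\qquad\forall\,s\in\mathbb C.$$
Both factors are entire and neither vanishes identically, which is a contradiction. □

### C. Proof of Theorem 3

The following fact is classical [12]. We include its short proof.

*Lemma 3: If $L\tau>1/e$, no positive locally absolutely continuous function $w$ satisfies $\dot w(t)\le-Lw(t-\tau)$ for almost all large $t$.*

*Proof.* Suppose that such a function exists. If $\dot w\le-\lambda w$ eventually, with $\lambda\ge0$, then $w(t-\tau)\ge e^{\lambda\tau}w(t)$ eventually. Hence $\dot w\le-Le^{\lambda\tau}w$ eventually. Start from $\lambda=0$ and iterate. Since $Le^{\lambda\tau}\ge(eL\tau)\lambda$, we reach arbitrarily large values of $\lambda$. For each of them and for large $t$,
$$w(t)\ge L\int_t^{t+\tau/2}w(s-\tau)\,ds\ge\frac{L\tau}2\,w(t-\tau/2)\ge\frac{L\tau}2\,e^{\lambda\tau/2}w(t).$$
This is impossible when $\lambda$ is large. □

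*Proof of (a).* We may assume that $L\tau=1/e$. The function $w(t)=\sqrt{t+3\tau}\,e^{-t/\tau}$ decreases to zero on $[-\tau,\infty)$. With $\sigma=t+3\tau$, we have
$$\gamma(t):=-\dot w(t)-Lw(t-\tau)=\frac{e^{-t/\tau}}\tau\left(\sqrt{\sigma-\tau+\frac{\tau^2}{4\sigma}}-\sqrt{\sigma-\tau}\right)>0\qquad(t\ge0).$$

Apply Lemma 1 with
$$\mu(t)=\varepsilon\min\Big\{w(t),\ L^{-1}\min_{[t,t+\tau]}\gamma\Big\}.$$
We obtain $v^0(t)\in F(t,z_t)$ such that $\zeta(t)=\int_0^{t\vee0}(v^0-\dot z)$ satisfies
$$\|\zeta(t)\|\le\varepsilon w(t),\qquad L\|\zeta_t\|_C\le\varepsilon\gamma(t).$$

Put $x^0=z+\zeta$. Given $x^j$ and $v^j$, let $v^{j+1}(t)$ be a measurable nearest point to $v^j(t)$ in $F(t,x^j_t)$, and set
$$x^{j+1}(t)=x^0(t)-\int_{t\vee0}^\infty(v^{j+1}-v^0)\,ds.$$
Writing $a_j=\|v^j-v^{j-1}\|$, we get from (H2)
$$a_1\le\varepsilon\gamma,\qquad a_{j+1}(t)\le L\int_{(t-\tau)\vee0}^\infty a_j\,ds.$$
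If $a_1+\dots+a_j\le-\varepsilon\dot w$, then
$$(a_1+\dots+a_{j+1})(t)\le\varepsilon\gamma(t)+\varepsilon Lw(t-\tau)=-\varepsilon\dot w(t).$$
By induction, the iterates are well defined and $\sum_ja_j\le-\varepsilon\dot w$.

Thus $v^j$ converges a.e. to some $v$, and $x^j$ converges uniformly to
$$x(t)=x^0(t)-\int_{t\vee0}^\infty(v-v^0)\,ds.$$
We have $\dot x=v$, and $v(t)\in F(t,x_t)$ a.e. by (H2). The difference $x-z$ is constant on $[-\tau,0]$, and $\|x(t)-z(t)\|\le2\varepsilon w(t)$. As $\varepsilon$ is arbitrary, (a) follows. □

*Proof of (b).* Zero is clearly a relaxed trajectory. Let $(y,\xi)$ be a bounded ordinary trajectory. The function $y$ is nondecreasing on $[0,\infty)$, and $\dot y(t)\ge L|y(t-\tau)|$, so its limit is zero. Since $|\dot\xi|=1$ a.e., $\xi$ vanishes identically on no subinterval of $[0,\infty)$. Hence $y$ is strictly increasing on $[\tau,\infty)$, and it is negative. The function $w=-y$ contradicts Lemma 3. □

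### D. Proof of Theorem 4

*Lemma 4: Let $F$ be autonomous and $L$-admissible, and let $K$ be compact. Let $x^j$ be continuous on $[-\tau,\infty)$ and locally absolutely continuous on $[0,\infty)$. Suppose that $x^j_0\to\varphi$ in $\mathcal C$ and, for some $\varepsilon_j\to0$,*
$$x^j(t)\in K+\varepsilon_jB,\qquad \dot x^j(t)\in\operatorname{co}F(x^j_t)+\varepsilon_jB\qquad\text{for a.e. }t\ge0.$$
*Then $\varphi\in\operatorname{Viab}_{\operatorname{co}F}(K)$.*

*Proof.* The $x^j$ are uniformly bounded, hence equi-Lipschitz on $[0,\infty)$. A subsequence converges locally uniformly to a function $x$ satisfying $x_0=\varphi$ and (2). For $p\in\mathbb R^n$ and $0\le t<t'$, passing to the limit gives
$$\langle p,x(t')-x(t)\rangle\le\int_t^{t'}\max_{v\in F(x_s)}\langle p,v\rangle\,ds.$$
The integrand is continuous, so $\dot x(t)\in\operatorname{co}F(x_t)$ at every point of differentiability. □

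*Proof of Theorem 4.* In (a), the inclusion $\subset$ follows from (R), and the opposite one from Lemma 4.

For (b), let $V(c)=\operatorname{Viab}_{\operatorname{co}F}(K_c)$. This set is closed by Lemma 4. If $c'<c$, then $K_{c'}+\varepsilon B\subset\{g<c\}$ for small $\varepsilon$. So (a) gives
$$V(c')\subset\operatorname{cl}\operatorname{Viab}_F(\{g<c\})\subset\operatorname{cl}\operatorname{Viab}_F(K_c)\subset V(c).$$
For each $O$ in a countable base of $\mathcal C$, put $c_O=\inf\{c:V(c)\cap O\ne\emptyset\}$. Suppose that $c$ is none of the numbers $c_O$. Then every basic open set meeting $V(c)$ also meets some $V(c')$ with $c'<c$. Therefore $\bigcup_{c'<c}V(c')$ is dense in $V(c)$, which proves (b).

For (c), it suffices by (b) to show that $V_h$ converges to $V=\mathcal K\cap\operatorname{Viab}_{\operatorname{co}F}(K)$. Observe that $V_h$ consists of the starting points of infinite chains of successors.

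Let $\varphi\in V$, and let $z$ be a relaxed trajectory from $\varphi$ satisfying (2). It is $\lambda$-Lipschitz on $[-\tau,\infty)$. Round its values at the multiples of $h$ to $h^2\mathbb Z^n$ and interpolate linearly. The resulting polygon $z^h$ is $(\lambda+O(h))$-Lipschitz and lies within $O(h)$ of $z$. For $j\ge0$, its slope on $[jh,(j+1)h]$ is within $O(h)$ of the mean of $\dot z$ on that interval. Hence this slope is within $O(h)$ of $\operatorname{co}F(z^h_{jh})$. These bounds are uniform in $j$ and $\varphi$, so $z^h_0\in V_h$ for all small $h$. Thus $V$ lies within $O(h)$ of $V_h$.

Conversely, an infinite chain defines a $(\lambda+\sqrt h)$-Lipschitz polygon satisfying the two inclusions of Lemma 4 with error $O(\sqrt h)$. By Ascoli's theorem and Lemma 4, every sequence of elements of $V_h$ with $h\to0$ has a subsequence converging to an element of $V$. This completes the proof. □

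### E. Proof of Theorem 5

Fix a smooth nondecreasing function $\vartheta$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. Fix $L'$ with $1/(e\tau)<L'<L$. We first show that a delayed term of size $L'$ can erase a coordinate.

*Lemma 5: There are $T_1>0$ and a smooth $\beta:\mathbb R\to[0,L']$ supported in $[0,T_1]$ such that the solution of*
$$\dot w(t)=-\beta(t)w(t-\tau),\qquad w=1\text{ on }(-\infty,0],$$
*vanishes on $[T_1,\infty)$.*

*Proof.* Consider first the coefficient $L'\vartheta(t)$. By Lemma 3, the corresponding solution has a first zero. Its derivative there is negative, so it takes a negative value at some time $t_1$.

Now let $w^r$ be the solution for the coefficient
$$\beta^r(t)=L'\vartheta(t)\,\vartheta((r-t)/\varepsilon),\qquad r\in[0,t_1].$$
It is constant on $[r,\infty)$. Fix $\varepsilon$ so small that $w^{t_1}(t_1)<0$. The function $r\mapsto w^r(r)$ is continuous and equals $1$ at $r=0$. It therefore has a zero $T_1>0$, and we take $\beta=\beta^{T_1}$. □

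*Proof of Theorem 5.* The construction uses large parameters $T_0\ge\tau+1$ and $T_2\ge T_1+2$, and small parameters $\rho,\kappa>0$. They are fixed in Step 2.

*Step 1. Encoding $S$.* Every analytic subset of $(0,1)$ is the projection on the first coordinate of a $G_\delta$ subset of $(0,1)^2$ [17, Section 14]. Write this subset as $H=\bigcap_{j\ge1}O_j$, with decreasing open sets $O_j\subset(0,1)^2$. Put
$$\Omega=\bigcup_{j\ge1}(-\infty,T_2-1/j)\times O_j\subset\mathbb R^3.$$

There is a smooth $\chi:\mathbb R^3\to[0,1]$, with bounded gradient, which is positive exactly on $\Omega$. Indeed, write $\Omega$ as a countable union of open balls with centers $a_j$ and radii $\rho_j\le1$, and take
$$\chi=\sum_{j\ge1}2^{-j}\rho_j^{\,j}\,\vartheta\big(1-\rho_j^{-2}\|\cdot-a_j\|^2\big). \tag{10}$$
If $(p,r)\in H$, then $\chi(c,p,r)>0$ for all $c<T_2$. If $(p,r)\notin H$, then $\chi(c,p,r)=0$ for all $c$ close enough to $T_2$.

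*Step 2. The system.* Let $\sigma$ be smooth, with $\sigma(y)=y$ for $|y|\le\rho$, $0\le\sigma'\le1$ and $|\sigma|\le2\rho$. Let $\alpha(c)=T_0^{-1}\alpha_0(c/T_0)$, where $\alpha_0\ge0$ is a fixed smooth function supported in $[-1,0]$ with integral $1$. For the state $(c,p,r,\xi,y)$ and controls $u_1\in[-1,1]$, $u_2\in\{-1,1\}$, consider
$$\begin{aligned}
&\dot c=\vartheta\Big(\frac{T_2-c}{T_2-T_1}\Big),\qquad \dot p=0,\qquad \dot r=\alpha(c)u_1,\qquad \dot\xi=u_2,\\
&\dot y=-\beta(c)\,\sigma(y(t-\tau))+\kappa\,\vartheta(c-T_1)\Big[\sigma(y)+\vartheta\big(\xi^2-\chi(c,p,r)\big)\Big].
\end{aligned}$$
Variables without an argument are evaluated at time $t$.

The delayed term is Lipschitz in the history with constant at most $L'+2\rho\max|\beta'|$. The equations for $c$ and $r$ contribute $O((T_2-T_1)^{-1})$ and $O(T_0^{-2})$. The last term contributes $O(\kappa)$, because $\vartheta(\xi^2-\chi)$ is constant for $\xi^2\ge2$. Choose $\rho$ small, then $T_0$ and $T_2$ large, and finally $\kappa$ small. The resulting inclusion is $L$-admissible.

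Choose $\rho'>0$ with $\rho'\max|w|\le\rho$, where $w$ is given by Lemma 5. Set
$$\mathcal O=(-T_0-1,-T_0)\times(0,1)^2\times(-1,1)\times(-\rho',\rho'),$$
$$K^0=[-T_0-1,T_2]\times[0,1]^2\times[-1,1]\times[-\rho,\rho].$$

*Step 3. Erasing the initial history.* Consider an ordinary or relaxed trajectory whose value at time $0$ lies in $\mathcal O$. The coordinate $c$ has unit speed until it reaches $T_1$. It then increases to $T_2$ without reaching it.

Let $t_0=-c(0)$, so that $t_0>\tau+1$. On $[0,t_0]$ the coordinate $y$ is constant. Hence $y(t)=y(0)w(t-t_0)$ on $[t_0,t_0+T_1]$, and $y(t_0+T_1)=0$. From then on, $r$ is constant and
$$\dot y=\kappa\,\vartheta(c-T_1)\big[\sigma(y)+\vartheta(\xi^2-\chi(c,p,r))\big].$$
The factor $\vartheta(c-T_1)$ is positive for $t>t_0+T_1$, and eventually equals $1$. Therefore, if
$$\xi(t)^2\le\chi(c(t),p,r(t_0))\qquad\forall\,t>t_0+T_1, \tag{11}$$
then $y$ remains zero. If (11) fails, $y$ becomes positive and then tends to $+\infty$.

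*Step 4. The kernels.* A relaxed trajectory can use $u_1=0$, steer $\xi$ to zero before time $1$, and keep it there. It satisfies (11) and stays in $K^0$.

Suppose that $p\in S$, and choose $r_*$ with $(p,r_*)\in H$. The constant control $u_1=r_*-r(0)$ gives $r(t_0)=r_*$. Steer $\xi$ to zero before time $1$. Then apply Lemma 1 to the set $\{-1,1\}$, with $\bar v=0$ and the positive tolerance $\chi(c(t),p,r_*)^{1/2}$. We obtain an ordinary trajectory which satisfies (11) and stays in $K^0$.

Suppose that $p\notin S$. Then $(p,r(t_0))\notin H$ for every control, so the right side of (11) vanishes for large $t$. Since $|\dot\xi|=1$ a.e. along an ordinary trajectory, (11) fails. Every ordinary trajectory is therefore unbounded. □

### F. Proof of Corollary 1

By Kleene's theorem [19, Chapter 16], there is a computable sequence of trees $\mathsf T_i$ on the positive integers such that
$$Z=\{i\ge1:\mathsf T_i\text{ has an infinite branch}\}$$
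is $\Sigma^1_1$-complete. In particular, $Z$ is not arithmetical.

Let $I_i=(\frac1{i+1},\frac1i)$. For a finite sequence $a$ of positive integers, let $J_a\subset(0,1)$ be the open interval determined by the continued fractions beginning with $a$. Set
$$O_j=\bigcup_i\ \bigcup_{a\in\mathsf T_i,\ |a|=j}I_i\times J_a.$$
The intervals $J_a$ with $|a|=j$ are disjoint, and they are nested under extension of $a$. Each infinite sequence determines an irrational number lying in the intervals of all its initial segments. Consequently the sets $O_j$ decrease, and $\bigcap_jO_j$ projects onto $S=\bigcup_{i\in Z}I_i$.

Carry out the proof of Theorem 5 with these sets. Take the standard computable functions for $\vartheta,\sigma,\alpha_0$, and rational values for $L',\rho,\rho',T_0,T_2,\kappa$ and for the parameters $\varepsilon,t_1$ of Lemma 5. The number $T_1$ can be taken computable, since a computable real function that changes sign on an interval has a computable zero [18]. The set $\Omega$ is the union of a computable sequence of rational balls, so (10) is computable. Thus $f$ is computable.

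Let $\varphi^i\in\mathcal K$ be the constant history with value $(-T_0-\frac12,\ p_i,\ \frac12,\ 0,\ 0)$, where $p_i$ is the midpoint of $I_i$. By Theorem 5, $\varphi^i\in\operatorname{Viab}_F(K)$ if $i\in Z$. If $i\notin Z$, a whole neighborhood of $\varphi^i$ is disjoint from $\operatorname{Viab}_F(K)$.

Suppose that a computable sequence of finite sets $V^j$ converged to $\mathcal K\cap\operatorname{cl}\operatorname{Viab}_F(K)$. We would have
$$i\in Z\iff\lim_{j\to\infty}\operatorname{dist}(\varphi^i,V^j)=0.$$
The condition on the right is arithmetical, which is a contradiction. □

## REFERENCES

[1] M. Anikushin. Frequency theorem and inertial manifolds for neutral delay equations. arXiv:2003.12499.

[2] J.-P. Aubin. *Viability Theory*. Birkhäuser, 1991.

[3] J.-P. Aubin and H. Frankowska. *Set-Valued Analysis*. Birkhäuser, 1990.

[4] L. Backes, D. Dragičević, and M. Pituk. Shadowing, Hyers–Ulam stability and hyperbolicity for nonautonomous linear delay differential equations. arXiv:2401.10764.

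[5] L. Backes, D. Dragičević, M. Pituk, and L. Singh. Weighted shadowing for delay differential equations. *Archiv der Mathematik*, 119, 2022.

[6] C. Chicone. Inertial and slow manifolds for delay equations with small delays. *J. Differential Equations*, 190:364–406, 2003.

[7] R. D. Driver. On Ryabov's asymptotic characterization of the solutions of quasi-linear differential equations with small delays. *SIAM Review*, 10:329–341, 1968.

[8] A. Eden, V. Kalantarov, and S. Zelik. Counterexamples to regularity of Mañé projections in the theory of attractors. *Russian Math. Surveys*, 68:199–226, 2013.

[9] A. F. Filippov. Classical solutions of differential equations with multi-valued right-hand side. *SIAM J. Control*, 5:609–621, 1967.

[10] H. Frankowska and I. Haidar. A relaxation result for state constrained delay differential inclusions. Preprint hal-01514229, 2017.

[11] H. Frankowska and M. Quincampoix. Viability kernels of differential inclusions with constraints: algorithm and applications. *J. Math. Systems, Estimation and Control*, 1:371–388, 1991.

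[12] I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations*. Clarendon Press, 1991.

[13] G. Haddad. Monotone viable trajectories for functional differential inclusions. *J. Differential Equations*, 42:1–24, 1981.

[14] D. Hinrichsen and A. J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. *Systems & Control Letters*, 8:105–113, 1986.

[15] B. Ingalls, E. D. Sontag, and Y. Wang. An infinite-time relaxation theorem for differential inclusions. *Proc. Amer. Math. Soc.*, 131:487–499, 2003.

[16] B. Ingalls, E. D. Sontag, and Y. Wang. A relaxation theorem for differential inclusions with applications to stability properties. arXiv:math/0206251.

[17] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[18] M. B. Pour-El and J. I. Richards. *Computability in Analysis and Physics*. Springer, 1989.

[19] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

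[20] P. Saint-Pierre. Approximation of the viability kernel. *Applied Mathematics and Optimization*, 29:187–209, 1994.

[21] R. A. Smith. Poincaré–Bendixson theory for certain retarded functional differential equations. *Differential and Integral Equations*, 5:213–240, 1992.

[22] E. Winston and J. A. Yorke. Linear delay differential equations whose solutions become identically zero. *Rev. Roumaine Math. Pures Appl.*, 14:885–887, 1969.
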